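# The Dual Gap Function and the Oracle Complexity of Polynomial Minimization beyond the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, Dutta and Xu asked for which nonconvex problems the dual gap function $g_D$ singles out a global minimizer among the stationary points. We settle a quantitative form of this question for a polynomial $h$ of fixed degree $d\ge 2$ on a convex body $C\subset\mathbb R^n$ given by a separation oracle. Let $\eta\ge0$ be the least number for which some $\bar x\in C$ satisfies $\langle\nabla h(y),\bar x-y\rangle\le\eta\,(h(y)-\min_C h)$ for all $y\in C$. The function $g_D$ has a zero in $C$ exactly when $\eta=0$, whereas an arbitrarily small positive $\eta$ allows exponentially many strict local minimizers. We prove that the threshold for global minimization with polynomially many oracle calls is $\eta=n^{-d/2}$, up to logarithmic factors. When $\eta$ is at most a small multiple of $n^{1-d}$, polynomially many real arithmetic operations also suffice. For quadratic objectives this reaches the threshold. The proof starts from a sharp error bound in terms of $g_D$ which holds for every polynomial objective.

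*Keywords:* Dual gap function, Minty variational inequality, error bounds, global optimization, oracle complexity.

*2020 Mathematics Subject Classification:* 90C26, 90C33, 90C60.

## 1. Introduction and Motivation

Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Let $h$ be a continuously differentiable function with gradient $f=\nabla h$, and let $h^*$ be its minimum over $C$. The variational inequality $VI(f,C)$ asks for $x\in C$ such that
$$\langle f(x),y-x\rangle\ge0\qquad\forall y\in C,$$
and its solutions are the stationary points of $h$ on $C$. Its *dual gap function* is
$$g_D(x)=\max_{y\in C}\,\langle f(y),x-y\rangle .$$
Whether or not $f$ is monotone, $g_D$ is convex and nonnegative on $C$. Its zeros in $C$ are the solutions of the Minty variational inequality. The existence of such a zero is called the *Minty condition*.

Aussel, Dutta and Xu [4] used $g_D$ to obtain error bounds for strongly monotone maps. They also observed that for $h(x)=x^3$ on $[-1,1]$ it vanishes at the minimizer $-1$ but not at the stationary point $0$. They asked on which class of nonconvex problems $g_D$ makes this selection, and they proposed to study its use in computation.

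A point is a zero of $g_D$ exactly when $h$ is nondecreasing along every segment of $C$ issuing from it [9]. This property is fragile: one strict local minimizer that is not global destroys it, however shallow that minimizer is. We therefore define the *selection defect* $\eta(h,C)$ as the least $\eta\ge0$ for which some $\bar x\in C$ satisfies
$$\langle f(y),\bar x-y\rangle\le\eta\,\bigl(h(y)-h^*\bigr)\qquad\forall y\in C, \tag{1}$$
and as $+\infty$ if there is no such $\eta$. Away from the minimizers, (1) bounds the dual gap function of the objective $\log(h-h^*)$. We shall see that any $\bar x$ satisfying (1) is a global minimizer, and that the defect is finite under mild assumptions. The real issue is thus how large the defect may be if a global minimizer is to be *found* efficiently.

Earlier algorithms treat (1) with a negative number $-\lambda$ in place of $\eta$. The case $\lambda=1$ is star-convexity, for which Lee and Valiant [14] gave a polynomial-time method. The case $0<\lambda\le1$ is quasar-convexity [12]. The closest work is that of Anagnostides, Farina, Sandholm and Zhang [3]. They minimize quasar-convex functions to accuracy $\varepsilon$ in time polynomial in $n$, $\log(1/\varepsilon)$ and $\log(1/\lambda)$, and show that for black-box objectives the dependence on $\lambda$ cannot be removed. Under the Minty condition they compute approximate solutions of $VI(f,C)$; see [17] for an extension to inclusions. Such points need not be nearly optimal, as $x^3$ shows. There are also efficient methods for convex polynomials on unbounded polyhedra [16] and for functions uniformly close to convex ones [6]. We know of no earlier result on global minimization under (1) with $\eta>0$.

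Our results concern polynomials of degree at most $d$, where $d\ge2$ is fixed, on a convex body given by a separation oracle. Below, $a_d>0$ depends only on $d$. "Polynomially many" refers to $n$ and to the logarithms of the accuracy and of the scale of the data.

* If $\eta(h,C)\le a_dn^{-d/2}$, a deterministic algorithm finds a global $\varepsilon$-minimizer with polynomially many oracle calls. If $\eta(h,C)\le a_dn^{1-d}$, polynomially many real arithmetic operations suffice as well (Theorem 3.1).
* With no assumption on the defect, the same two algorithms have error at most $\varepsilon+O(n^{d/2})\min_Cg_D$ and $\varepsilon+O(n^{d-1})\min_Cg_D$, respectively.
* The order $n^{d/2}$ is optimal in both statements up to a factor $O(\log^dn)$, even for randomized algorithms (Theorem 4.1). For even $d$ we also determine the trade-off between small defects and the number of oracle calls, up to a logarithmic factor in the exponent.

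Several ingredients come from earlier work. Positive quadrature along segments was applied to convex polynomials in [1]. Cutting towards the Minty solutions without testing membership in their set is central to [3]. Our determinant argument follows Khachiyan's rounding method [13], combined with Barvinok's tensor powers [5]. The approximation ratio for forms on a ball is that of He, Li and Zhang [11]. Hiding a spike on a ball is the device behind the lower bounds for the diameter in [8].

Section 2 treats selection and error bounds. Section 3 gives the algorithms, Section 4 gives the lower bound, and Section 5 states what remains open.

## 2. Selection and error bounds

**Proposition 2.1.** *Let $h$ be continuously differentiable.*

*(i) If $\bar x\in C$ satisfies (1) for some $\eta\ge0$, then $h(\bar x)=h^*$.*

*(ii) Suppose that $f$ is $L$-Lipschitz on $C$ and that a minimizer $\bar x$ satisfies $h(y)-h^*\ge\mu\|y-\bar x\|^2$ on $C$, with $\mu>0$. Then $\eta(h,C)\le L/(2\mu)$.*

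**Proof.** (i) Let $x^*$ be a minimizer and put $\varphi(t)=h(\bar x+t(x^*-\bar x))-h^*$. By (1), $-t\varphi'(t)\le\eta\varphi(t)$. Hence $t^\eta\varphi(t)$ is nondecreasing on $(0,1]$. It is nonnegative and vanishes at $1$, so $\varphi=0$ on $(0,1]$. By continuity $\varphi(0)=0$.

(ii) The Lipschitz property gives
$$\langle f(y),\bar x-y\rangle\le h(\bar x)-h(y)+\tfrac L2\|y-\bar x\|^2\le \tfrac{L}{2\mu}\bigl(h(y)-h^*\bigr).\qquad\square$$

A small defect does not prevent local methods from being trapped.

**Example 2.2.** Let $n\ge2$, $0<\theta\le\frac12$, and
$$C=\{(t,y)\in[0,1]\times\mathbb R^{n-1}:\|y\|_\infty\le1-t\},\qquad h(t,y)=-t^2-\theta\,\frac{\|y\|^2}{n-1}.$$
On $C$ we have $\|y\|^2/(n-1)\le1-t$. With $\bar x=(1,0)$ this gives
$$h(t,y)-h(\bar x)\ge\tfrac12(1-t),\qquad\langle f(t,y),\bar x-(t,y)\rangle\le2\theta(1-t).$$
Thus $h^*=-1$ and $\eta(h,C)\le4\theta$. Each of the $2^{n-1}$ vertices $v=(0,\pm1,\dots,\pm1)$ is the unique minimizer of $\langle f(v),\cdot\rangle$ on the polytope $C$. Each is therefore a strict local minimizer of $h$, with value $-\theta$. $\square$

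From now on $h$ is a polynomial of degree at most $d$. Write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and put
$$c_d=H_{\lfloor d/2\rfloor}+H_{\lceil d/2\rceil}.$$

**Lemma 2.3.** *Let $s=\lceil d/2\rceil$. There are $t_1,\dots,t_s\in(0,1]$ and positive numbers $\omega_1,\dots,\omega_s$ with sum $c_d$, all depending only on $d$, such that for all $x,m\in\mathbb R^n$*
$$h(x)-h(m)=\sum_{i=1}^s\omega_i\langle f(y_i),x-y_i\rangle,\qquad y_i=x+t_i(m-x). \tag{2}$$

**Proof.** Let $P_j$ be the Legendre polynomials, with $P_j(1)=1$. Put
$$\pi(t)=\tfrac12\bigl(P_{\lfloor d/2\rfloor}+P_{\lceil d/2\rceil}\bigr)(1-2t).$$
The zeros $t_1,\dots,t_s$ of $\pi$ are the nodes of the Gauss rule on $[0,1]$ if $d$ is even, and of the Radau rule with node $1$ if $d$ is odd. These rules have positive weights $w_i$ and are exact in degree at most $d-1$ [10]. Applying the rule to $t\mapsto\langle f(x+t(m-x)),x-m\rangle$ gives (2) with $\omega_i=w_i/t_i$.

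Since $\pi(0)=1$, the function $(1-\pi(t))/t$ is a polynomial of degree $s-1$. Therefore
$$\sum_i\omega_i=\int_0^1\frac{1-\pi(t)}t\,dt.$$
The Christoffel–Darboux formula gives
$$\frac{P_{j-1}(u)-P_j(u)}{1-u}=\frac1j\sum_{i<j}(2i+1)P_i(u),$$
whose integral over $[-1,1]$ is $2/j$. Summing over $j$ yields $\int_0^1(1-P_j(1-2t))\,dt/t=2H_j$. Hence $\sum_i\omega_i=c_d$. $\square$

Let $G>0$ be any number such that
$$|\langle f(y),x-x'\rangle|\le G\qquad\forall x,x',y\in C. \tag{3}$$
The next lemma converts a comparison of two objective values into a linear inequality. It matters later that this inequality comes from a point where $h$ is small.

**Lemma 2.4.** *Let $x,m\in C$ and $\gamma>0$ satisfy $h(x)>h(m)+\gamma$. Then there is $y\in[m,x]$ with*
$$h(y)\le h(m)+\gamma\qquad\text{and}\qquad\langle f(y),x-y\rangle>\gamma/c_d .$$
*For fixed $d$, it can be found with $O(\log(2G/\gamma))$ evaluations of $h$ and $f$.*

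**Proof.** Start with $x'=x$ and form the points $y_i=x'+t_i(m-x')$. If one of them has $h(y_i)>h(m)+\gamma$, replace $x'$ by it and repeat.

At each stage $x'=m+\theta(x-m)$ for some $\theta\in(0,1]$, and $\gamma<h(x')-h(m)\le\theta G$. A replacement multiplies $\theta$ by at most $1-\min_it_i$. So the process stops within the stated number of steps.

At the end all $y_i$ satisfy $h(y_i)\le h(m)+\gamma$. By (2), one of them satisfies $\langle f(y_i),x'-y_i\rangle>\gamma/c_d$. Since $x'$ lies between $y_i$ and $x$, the same holds with $x$ in place of $x'$. $\square$

For $\Delta>0$ we restrict the dual gap function to a sublevel set:
$$g_\Delta(x)=\max\{\langle f(y),x-y\rangle:\ y\in C,\ h(y)\le h^*+\Delta\}.$$
This function is convex, and $g_\Delta\le g_D$, with equality for large $\Delta$.

**Theorem 2.5.** *For every polynomial $h$ of degree at most $d$, every $x\in C$ and every $\Delta>0$,*
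$$\min\{\Delta,\ h(x)-h^*\}\le c_d\,g_\Delta(x).$$
*In particular*
$$h(x)-h^*\le c_d\,g_D(x), \tag{4}$$
*and for each $d$ the constant $c_d$ in (4) is the smallest possible.*

**Proof.** If $x$ is a minimizer, the choice $y=x$ gives $g_\Delta(x)\ge0$. Otherwise apply Lemma 2.4 with a minimizer $m$ and any positive $\gamma<\min\{\Delta,h(x)-h^*\}$. This gives $c_dg_\Delta(x)>\gamma$, and both inequalities follow.

For sharpness, take $\pi$ from Lemma 2.3. Put $w=\pi^2$ for even $d$ and $w=\pi^2/(1-t)$ for odd $d$. Then $w$ is a polynomial of degree $d$ which is nonnegative on $[0,1]$, vanishes at all the nodes, and has $w(0)=1$. On $C=[0,1]$ define $h$ by $th'(t)=w(t)-1$. Then $g_D(0)=\max_{[0,1]}(1-w)=1$, while (2) gives $h(0)-h(1)=c_d$. $\square$

**Remark 2.6.** Under the growth condition of Proposition 2.1(ii), inequality (4) gives $\|x-\bar x\|\le\sqrt{c_d\,g_D(x)/\mu}$. This has the form of the error bound in [4, Theorem 3.4], but for gradients of polynomials it needs no monotonicity. Since $c_d\sim2\ln d$, no constant makes (4) true for all smooth objectives.

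## 3. Global minimization

Fix $d\ge2$ and let $n\ge2$. Implied constants may depend on $d$. An *instance* consists of:

* the coefficients of a polynomial $h$ of degree at most $d$;
* numbers $0<r\le R$ and $0<\varepsilon\le G$;
* a separation oracle for a compact convex set $C$ which satisfies $B(0,r)\subset C\subset B(0,R)$ and (3).

Given $x$, the oracle either confirms that $x\in C$ or returns an affine function which is nonnegative on $C$ and negative at $x$. To *solve* the instance is to return $x\in C$ with $h(x)\le h^*+\varepsilon$. We put
$$\Lambda=\ln\frac{2nRG}{r\varepsilon}.$$
Arithmetic operations, including comparisons and square roots, are performed exactly on real numbers at unit cost.

**Theorem 3.1.** *There is $a_d>0$ with the following property. Consider either of two settings.*

*(a) An integer $1\le k\le n$ is given and $\eta_0=a_d(k/n)^{d/2}$. The budget is $O\bigl(\binom{n+k}{k}n^{d/2+2}\Lambda^3\bigr)$ oracle calls, with no limit on other computation.*

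*(b) We have $\eta_0=a_dn^{1-d}$. The budget is $(n\Lambda)^{O(1)}$ oracle calls and arithmetic operations.*

*In each setting there is a deterministic algorithm which keeps to the budget on every instance and returns $x\in C$ with this guarantee: whenever $\tau\ge0$ satisfies*
$$\min_Cg_\Delta\le\eta_0\Delta\qquad\forall\Delta>\tau, \tag{5}$$
*one has $h(x)-h^*\le\max\{\varepsilon,\tau\}$.*

*In particular, the algorithm solves every instance with $\eta(h,C)\le\eta_0$. On every instance it achieves*
$$h(x)-h^*\le\max\Bigl\{\varepsilon,\ \eta_0^{-1}\min_Cg_D\Bigr\}. \tag{6}$$

The algorithms are not given $\tau$ or $h^*$, and they never evaluate $g_D$. We use two standard facts about the ellipsoid method [7].

* **(E1)** Half of an ellipsoid in $\mathbb R^n$ lies in an ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times that of the original. The new ellipsoid is computed in $O(n^2)$ operations.
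* **(E2)** Suppose a convex body $W\subset\mathbb R^J$ has a separation oracle, lies in a given ball of radius $R'$, and contains a ball of radius $r'$. Then $O(J^2\log(2R'/r'))$ such steps find a point of $W$ which maximizes a given linear function up to one quarter of its variation on $W$.

By rescaling we assume $R=1$. We first describe how to improve a point $m\in C$ by a given amount $\gamma\in(0,G]$. For the analysis, assume that some $\Delta$ satisfies
$$h(m)-h^*+\gamma\le\Delta,\qquad\min_Cg_\Delta\le\frac{\gamma}{2c_d}. \tag{7}$$
Define
$$K=\{x\in C:g_\Delta(x)\le\gamma/c_d\},\qquad\varrho=\frac{r\gamma}{2c_dG}\le 1 .$$
The set $K$ is convex, and
$$K\text{ contains a ball of radius }\varrho,\qquad h\le h^*+\gamma\ \text{ on }K. \tag{8}$$
To see the first claim, let $x_0$ minimize $g_\Delta$ on $C$ and put $\theta=\gamma/(2c_dG)$. Since $g_\Delta$ is convex and at most $G$ on $C$, we have $(1-\theta)x_0+\theta C\subset K$. The second claim follows from Lemma 2.4 with a minimizer in place of $m$, because $\gamma\le\Delta$.

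We do not try to decide membership in $K$. Instead we *test* a point $x$ as follows.

1. If $x\notin C$, return the affine function supplied by the oracle.
2. If $x\in C$ and $h(x)>h(m)+\gamma$, find $y$ by Lemma 2.4 and return $\ell(\xi)=\gamma/c_d-\langle f(y),\xi-y\rangle$.
3. If $x\in C$ and $h(x)<h(m)-\gamma$, report $x$ as an *improvement*.
4. Otherwise *accept* $x$.

We call the function returned in case 1 or 2 a *cut*. It is negative at $x$ and nonnegative on $K$. In case 2 the latter holds because $h(y)\le h(m)+\gamma\le h^*+\Delta$.

Write $\hat x=(1,x)\in\mathbb R^{n+1}$, and identify affine functions on $\mathbb R^n$ with linear forms on $\mathbb R^{n+1}$. Let $F$ be the homogeneous polynomial of degree $d$ with
$$F(\hat x)=h(x)-h(m).$$
The next lemma works with the symmetric hull of the points $\hat x$, $x\in K$. Symmetry is what will produce the factor $\sqrt n$ per degree in place of $n$.

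**Lemma 3.2.** *There is a constant $B_d$ with the following property. Assume (7) and let $z\in\mathbb R^{n+1}$. With $O(n^2\log(n/\varrho))$ oracle calls and $(n\log(n/\varrho))^{O(1)}$ operations, one reaches one of these outcomes:*

*(i) an improvement;*

*(ii) the conclusion $|F(z)|\le B_d\gamma$;*

*(iii) an affine function $a$ with $|a|\le1$ on $K$ and $a(z)\ge\frac12$.*

**Proof.** Write $z=(z_0,v)$. If $|z_0|>1$, one of the constant functions $\pm1$ gives (iii). Otherwise put $\lambda=2+z_0\in[1,3]$. For $\xi\in\mathbb R^n$ define $\xi'=(\lambda\xi-v)/2$, so that
$$z=\lambda\hat\xi-2\widehat{\xi'}.$$

Run the ellipsoid method in the variable $\xi$, starting from $B(0,\sqrt n)$. At the current centre $x$, test the $d+1$ points $x+\frac jd(x'-x)$, $0\le j\le d$. An improvement gives (i).

Suppose all these points are accepted. Then the binary form $(s,t)\mapsto F(s\hat x+t\widehat{x'})$ has absolute value at most $\gamma$ at the points $(1-j/d,j/d)$. Its coefficients are fixed linear functions of these $d+1$ values. Its value at $(\lambda,-2)$ is therefore at most $B_d\gamma$ in absolute value, with $B_d$ depending only on $d$. This is (ii).

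In the remaining case a cut $\ell$ is negative somewhere on $[x,x']$, hence at $x$ or at $x'$. Thus one of the nonconstant affine functions $\xi\mapsto\ell(\xi)$ and $\xi\mapsto\ell(\xi')$ is negative at the centre. Record $\ell$ and use that function for the ellipsoid step.

If neither (i) nor (ii) occurs, then by (E1), after $O(n^2\log(n/\varrho))$ steps the ellipsoid has smaller volume than a ball of radius $\varrho/2$. Let $Q\supset K$ be the polytope defined by the recorded cuts and the inequalities $1\pm\xi_i\ge0$. The final ellipsoid contains
$$S=\{\xi:\ \xi\in Q,\ \xi'\in Q\}.$$

We claim that $z\notin\operatorname{conv}\{\pm\hat x:x\in Q\}$. Otherwise $z=\theta\hat x_+-(1-\theta)\hat x_-$ with $x_\pm\in Q$ and $\theta\in[0,1]$, and then $\lambda=1+2\theta$. For every $w\in K$, the points
$$\xi=\frac{\theta x_++(1+\theta)w}{1+2\theta},\qquad\xi'=\frac{(1-\theta)x_-+(1+\theta)w}{2}$$
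lie in $Q$. By (8), $S$ contains a ball of radius $2\varrho/3$, which contradicts the volume bound. The claim is proved. By separation there is an affine function $a_0$ with $|a_0|\le1$ on $Q$ and $a_0(z)>1$.

It remains to compute a substitute for $a_0$, with no further oracle calls. List the functions defining $Q$, together with the constant $1$, as $\ell_1,\dots,\ell_J$. Scale each to have maximum $1$ on $B(0,1)$. Put
$$W=\Bigl\{(\mu,\nu)\in\mathbb R_+^{2J}:\ \sum_j(\mu_j+\nu_j)\ell_j\le1\text{ on }B(0,1)\Bigr\}.$$
For $(\mu,\nu)\in W$, the function $a=\sum_j(\mu_j-\nu_j)\ell_j$ satisfies $|a|\le1$ on $K$. Farkas' lemma, applied to $(1\pm a_0)/2$, shows that $a_0$ has this form. Exchanging $\mu$ and $\nu$ changes the sign of $a$. Hence the range of $a(z)$ on $W$ is an interval $[-M,M]$ with $M>1$.

The body $W$ has an explicit separation oracle and contains the standard simplex of $\mathbb R^{2J}$. Let $w$ be the centre of the ball in (8). Then $\ell_j(w)\ge\varrho\|\nabla\ell_j\|$ and $1\le\ell_j(w)+2\|\nabla\ell_j\|$. It follows that $\ell_j(w)\ge\varrho/3$, so $\sum_j(\mu_j+\nu_j)\le3/\varrho$ on $W$. Now (E2) finds $a$ with $a(z)\ge M/2$ within the stated number of operations. This is (iii). $\square$

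Fix an integer $1\le k\le n$. The symmetric $k$-tensors over $\mathbb R^{n+1}$ form a Euclidean space of dimension $p=\binom{n+k}{k}$. A positive definite operator $\Sigma$ on this space defines the compact set
$$E_\Sigma=\{z\in\mathbb R^{n+1}:\langle\Sigma z^{\otimes k},z^{\otimes k}\rangle\le1\}.$$
Suppose that, for some $\alpha\ge1$ and every $\Sigma$, we can choose $z^*\in E_\Sigma$ with
$$\max_{E_\Sigma}|F|\le\alpha\,|F(z^*)|. \tag{9}$$
This choice involves no oracle call. Put
$$\kappa=2(5p)^{1/(2k)},\qquad\rho=1+\alpha B_d\kappa^d .$$
Since $p\le(2en/k)^k$, we have $\kappa\le11\sqrt{n/k}$.

**Lemma 3.3.** *Assume (7) and $h(m)-h^*>\rho\gamma$. Then an improvement can be found with at most $1+kp\log_2(18/\varrho^2)$ applications of (9) and of Lemma 3.2.*

**Proof.** We maintain $\Sigma$ so that $\hat x\in E_\Sigma$ for all $x\in K$. Since $\|\hat x\|^2\le2$, we may start with $\Sigma=2^{-k}I$. Choose $z^*$ as in (9) and apply Lemma 3.2 to $z=z^*/\kappa$. Outcome (i) ends the procedure.

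Outcome (ii) is impossible. Indeed, for any $w\in K$ it would give, by (8) and (9),
$$h(m)-h^*\le\gamma+|F(\hat w)|\le\gamma+\alpha\kappa^d|F(z)|\le\rho\gamma .$$

In outcome (iii), put $b=a^{\otimes k}$ and replace $\Sigma$ by
$$\Sigma_+=\frac{p\,\Sigma+bb^T}{p+1}.$$
The invariant is preserved because $|a|\le1$ on $K$. Since $z^*\in E_\Sigma$, the Cauchy–Schwarz inequality gives
$$\langle b,\Sigma^{-1}b\rangle\ge a(z^*)^{2k}\ge(\kappa/2)^{2k}=5p .$$
Consequently
$$\frac{\det\Sigma_+}{\det\Sigma}=\Bigl(\frac p{p+1}\Bigr)^p\Bigl(1+\frac{\langle b,\Sigma^{-1}b\rangle}p\Bigr)\ge\frac6e>2 .$$

On the other hand, $|a|\le1$ on a ball of radius $\varrho$ inside $B(0,1)$. So $\|\nabla a\|\le1/\varrho$, and the constant term of $a$ is at most $2/\varrho$ in absolute value. Thus $\|b\|^2\le(9/\varrho^2)^k$, and the eigenvalues of $\Sigma$ never exceed this number. The determinant starts at $2^{-kp}$ and stays at most $(9/\varrho^2)^{kp}$. Hence outcome (iii) occurs at most $kp\log_2(18/\varrho^2)$ times. $\square$

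The iteration limits in Lemmas 3.2 and 3.3 depend only on the data and on $\gamma$. We may therefore run the procedure whether or not its hypotheses hold. It reports failure if outcome (ii) occurs, if a limit is exceeded, or if a step cannot be carried out. Any improvement it reports is feasible and lowers $h$ by more than $\gamma$.

**Proof of Theorem 3.1.** In setting (a), let $z^*$ be an exact maximizer. Then $\alpha=1$ and $\rho=O((n/k)^{d/2})$.

In setting (b), take $k=1$. A Cholesky factorization transforms $E_\Sigma$ into the unit ball. Let $T$ be the symmetric $d$-linear form of $F$ in the new coordinates. Expanding its first $d-2$ arguments gives
$$\max_{\|z\|\le1}|F(z)|\le(n+1)^{(d-2)/2}\max_{i_1,\dots,i_{d-2}}\|T(e_{i_1},\dots,e_{i_{d-2}},\cdot,\cdot)\|.$$
Let $A$ be a nonzero one among these symmetric matrices, and put $j=\lceil\log_2(n+1)\rceil$. Some coordinate vector $e$ satisfies $\|A^je\|\ge\|A\|^j/\sqrt{n+1}\ge(\|A\|/2)^j$. So for some $l<j$, the normalized vectors $A^le$ and $A^{l+1}e$ give the bilinear form $A$ a value of at least $\|A\|/2$.

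Trying all choices, we find in polynomially many operations unit vectors $z_1,\dots,z_d$ with
$$\max_{\|z\|\le1}|F(z)|\le2(n+1)^{(d-2)/2}\,|T(z_1,\dots,z_d)|.$$
By polarization,
$$T(z_1,\dots,z_d)=\frac{d^d}{2^d\,d!}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,F\Bigl(\frac1d\sum_i\sigma_iz_i\Bigr).$$
The best of these $2^d$ points satisfies (9) with $\alpha=2(d^d/d!)(n+1)^{(d-2)/2}$. Hence $\rho=O(n^{d-1})$.

Choose $a_d$ so that $\eta_0\le1/(8c_d\rho)$ in both settings.

The algorithm starts at $m=0$. For $j=0,1,\dots$ put
$$\Delta_j=2^{1-j}G,\qquad\gamma_j=\frac{\Delta_j}{4\rho}.$$
While $\Delta_j>\varepsilon$, it performs phase $j$. This consists of $\lceil\rho\rceil$ runs of the procedure with $\gamma=\gamma_j$, where $m$ is replaced by each improvement found. The algorithm returns the last $m$. The value $h(m)$ never increases.

By (3), $h(m)-h^*\le\Delta_0/2$ at the start. Suppose that $h(m)-h^*\le\Delta_j/2$ at the start of phase $j$, and that $\Delta_j>\tau$. By (5), condition (7) then holds throughout the phase with $\Delta=\Delta_j$. As long as $h(m)-h^*>\rho\gamma_j=\Delta_j/4$, each run lowers $h(m)$ by more than $\gamma_j$, by Lemma 3.3. So the phase ends with
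$$h(m)-h^*\le\Delta_j/4=\Delta_{j+1}/2 .$$
Induction up to the first $j$ with $\Delta_j\le\max\{\varepsilon,\tau\}$ proves the guarantee.

There are $O(\Lambda)$ phases, and $\log(n/\varrho)=O(\Lambda)$ in each. The number of oracle calls is thus $O(\rho\,kp\,n^2\Lambda^3)$, which is within both budgets. In setting (b), every step also takes polynomially many operations.

Finally, (1) with $\eta\le\eta_0$ gives (5) with $\tau=0$. Since $g_\Delta\le g_D$, condition (5) always holds with $\tau=\eta_0^{-1}\min_Cg_D$. These are the two particular cases. $\square$

**Remark 3.4.** Condition (5) allows the minimizer of $g_\Delta$ to change with the level, whereas (1) uses one point for all levels.

Estimate (6) also covers perturbations. Suppose $|h-\tilde h|\le\beta$ on $C$, where $\tilde h$ has degree at most $d$ and satisfies the Minty condition, as every function quasiconvex on $C$ does. Markov's inequality $|q'|\le2d^2\max_{[0,1]}|q|$, valid on $[0,1]$ for polynomials $q$ of degree at most $d$, applies to $h-\tilde h$ along segments. It gives $\min_Cg_D\le2d^2\beta$.

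## 4. Sharpness of the threshold

**Theorem 4.1.** *For every $d\ge2$ there is $b_d>0$ with the following property. Let $k\ge1$ be an integer, and put $\bar k=k$ if $d$ is even and $\bar k=k^2$ if $d$ is odd. Assume $n\ge b_d\bar k$, and put $\eta_1=b_d(\bar k/n)^{d/2}$.*

*Then there is a finite family of instances, differing only in the set $C$ and its oracle, with*
$$\Lambda\le\ln(16dn^2),\qquad\eta(h,C)\le\eta_1,\qquad\min_Cg_D\le\eta_1\varepsilon,$$
*such that every randomized algorithm making at most $e^k$ oracle calls fails to solve one of them with probability at least $3/4$.*

**Proof.** We first choose $h$, a number $M$, and a random vector $u$ with $\|u\|\le1$.

If $d$ is even, let $\sigma$ be uniform in $\{\pm1\}^n$ and put
$$h(y)=-\|y\|^d,\qquad u=\sigma/\sqrt n,\qquad M=\sqrt{n/(8k)}.$$

If $d$ is odd, let $\nu=\lfloor\sqrt n\rfloor$. Identify a subspace of $\mathbb R^n$ isometrically with the symmetric $\nu\times\nu$ matrices with zero diagonal, under the Frobenius norm. Write $Y$ and $W$ for the orthogonal projections of vectors $y$ and $w$ onto this subspace. Let $\sigma$ be uniform in $\{\pm1\}^\nu$, let $v=\sigma/\sqrt\nu$, and put
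$$h(y)=-\operatorname{tr}Y^d,\qquad u=vv^T-I/\nu,\qquad M=\nu/(16k).$$

In both cases $\frac1{32}\sqrt{n/\bar k}\le M\le\sqrt n$. We take $b_d$ large enough that $M\ge4^d$. We also have $|h(y)|\le\|y\|^d$, $\|f(y)\|\le d\|y\|^{d-1}$ and
$$h(Mu)\le-M^d/2 .$$
For odd $d$, the last inequality follows from $\operatorname{tr}u^d=(1-1/\nu)^d-(\nu-1)\nu^{-d}$ and $\nu\ge4d$.

For every fixed $w\in\mathbb R^n$,
$$\Pr\bigl(|\langle u,w\rangle|>\|w\|/M\bigr)\le2e^{-4k}. \tag{10}$$
For even $d$ this is Hoeffding's inequality. For odd $d$ we have $\langle u,w\rangle=Z/\nu$, where $Z=\sigma^TW\sigma$ satisfies $\mathbb EZ^2\le2\|w\|^2$. Quadratic polynomials in independent random signs obey the hypercontractive inequality $\|Z\|_{L^q}\le(q-1)\|Z\|_{L^2}$ for $q\ge2$ [15, Theorem 9.21]. Taking $q=4k$ bounds the probability in (10) by $(\sqrt2/4)^{4k}\le e^{-4k}$.

We cut the unit ball on one side and attach a spike on the other:
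$$B_u=\{w:\|w\|\le1,\ \langle u,w\rangle\ge-1/M\},\qquad C_u=\operatorname{conv}\bigl(B_u\cup\{Mu\}\bigr).$$
The common data are $r=1/M$, $R=M$, $G=2dM^d$ and $\varepsilon=M^d/4$. They give the stated bound on $\Lambda$.

*The dual gap.* Put $\bar x=Mu$ and $A=2d\,7^{d-1}$. Write a point of $C_u$ as $y=s\bar x+(1-s)w$, with $w\in B_u$ and $s\in[0,1]$, and let $t=sM$. Then $\|y\|\le t+1$. We claim that
$$\langle f(y),\bar x-y\rangle\le\begin{cases}A,&t<6,\\0,&t\ge6.\end{cases} \tag{11}$$

For even $d$, the left side equals $d(1-s)\|y\|^{d-2}\langle y,w-Mu\rangle$. The definition of $B_u$ gives
$$\langle y,w-Mu\rangle\le(t+1)-Mt+1\le2-t,$$
and (11) follows.

For odd $d$, the matrix $P=Y^{d-1}$ is positive semidefinite, and the left side equals $d(1-s)\operatorname{tr}\bigl(P(W-Mu)\bigr)$. Since $W$ has operator norm at most $1$ and $M\le\nu$,
$$\operatorname{tr}\bigl(P(W-Mu)\bigr)\le2\operatorname{tr}P-Mv^TPv\le2(t+1)^{d-1}-Mv^TPv .$$
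This proves the case $t<6$. If $t\ge6$, then $v^TYv\ge\frac34t-1\ge\frac12(t+1)$. Jensen's inequality gives $v^TPv\ge2^{1-d}(t+1)^{d-1}$. Since $M\ge2^d$, the right side above is nonpositive. This proves (11).

By (11), $\min_{C_u}g_D\le A=4AM^{-d}\varepsilon$. If $t<6$, then
$$h(y)-h^*\ge M^d/2-7^d\ge M^d/4 .$$
So (11) also gives $\eta(h,C_u)\le4AM^{-d}$. For large $b_d$ we have $4AM^{-d}\le\eta_1$.

*The oracle.* Consider the oracle for the unit ball which confirms $x$ if $\|x\|\le1$, and otherwise returns $\xi\mapsto1-\langle x,\xi\rangle/\|x\|$. Let the oracle for $C_u$ give this same answer whenever it is valid for $C_u$, and any valid answer otherwise. The two oracles agree at $x$ whenever
$$|\langle u,x\rangle|\le\|x\|/M. \tag{12}$$

Fix the random choices of an algorithm and run it with the oracle for the ball, for at most $e^k$ calls. Its queries and its output, if any, are at most $2e^k$ points which do not depend on $u$. By (10), they all satisfy (12) with probability at least $1-4e^{-3k}>3/4$.

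On that event the run on $C_u$ is identical, and its output $x$ is either outside $C_u$ or inside the unit ball. In the second case
$$h(x)-h^*\ge M^d/2-1>\varepsilon .$$
The algorithm thus fails with probability greater than $3/4$ over $u$ and its own random choices. It therefore does so for some fixed $u$. $\square$

Theorem 3.1(a) with $k=1$, together with Theorem 4.1 for $k$ a large multiple of $\log n$, places the threshold for polynomially many oracle calls between the orders $n^{-d/2}$ and $n^{-d/2}\log^dn$. The same instances show that (6) cannot be guaranteed with $\eta_0=\eta_1$ within $e^k$ calls.

For even $d$ the two theorems give more. Let $k\le n/b_d$. At defects of order $(k/n)^{d/2}$, with the respective constants, $e^k$ calls are too few, while $(2en/k)^k(n\Lambda)^{O(1)}$ calls suffice. For $d=2$, the algorithm of Theorem 3.1(b), which uses polynomially many operations, is optimal up to a factor $O(\log n)$ in the defect.

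The next example indicates that a polynomial dependence on $n$ is not caused by the oracle alone.

**Example 4.2.** Fix $0<\theta<\frac14$ and put $k=\lceil n^{1/2-\theta}\rceil$. Plant a clique of size $k$, with indicator vector $\bar x$, in a uniformly random graph on $n$ vertices. Let $A$ have entries $1$ on the diagonal and on edges, and $-1$ elsewhere. Write $A=\bar x\bar x^T+W$, and put
$$h(y)=-y^TAy,\qquad C=\Bigl\{y\in[0,1]^n:\sum_iy_i\le k\Bigr\}.$$
Then $h^*=h(\bar x)=-k^2$. Hoeffding's inequality and a union bound over the pairs of vertices of $C$ show that, with probability tending to one,
$$\beta:=\max_{y,y'\in C}|y^TWy'|=O\bigl(k^{3/2}\sqrt{\log n}\bigr).$$
A union bound over the rows gives $\|W\bar x\|_\infty=o(k)$ in the same way.

With $s=\langle\bar x,y\rangle$ we have $\|\bar x-y\|_1\le2(k-s)$ and
$$\langle f(y),\bar x-y\rangle=-2s(k-s)-2y^TW(\bar x-y).$$
If $s\ge0.9k$, then $\|Wy\|_\infty\le0.2k+o(k)$, and this expression is nonpositive for large $n$. If $s<0.9k$, it is at most $4\beta$, while $h(y)-h^*\ge0.19k^2-\beta$. Hence, for large $n$,
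$$\eta(h,C)=O\bigl(\sqrt{(\log n)/k}\bigr)\le n^{-1/4+\theta}.$$
Without a planted clique, the first union bound gives $h^*=-o(k^2)$.

A polynomial-time method for quadratic programs on explicit polytopes with defect at most $n^{-1/4+\theta}$ would therefore detect planted cliques of size $n^{1/2-\theta}$. This is below the order $\sqrt n$ reached in [2], and would refute the planted clique conjecture. $\square$

## 5. A final remark

For polynomial objectives, the dual gap function controls global optimality with a constant independent of the dimension, by (4). Finding a point of the quality it selects with polynomially many oracle calls costs a factor $n^{d/2}$, up to logarithms.

Two questions remain. For $d\ge3$, the algorithm attaining this threshold maximizes a form over an ellipsoid exactly, and we obtain polynomially many arithmetic operations only for defects of order $n^{1-d}$. We do not know whether the exponent $d-1$ can be lowered. For quadratic programs on explicitly given polytopes, Theorem 4.1 does not apply. There, Theorem 3.1 and the conditional evidence of Example 4.2 leave open the range of defects between $n^{-1}$ and $n^{-1/4}$.
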